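\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{tikz}
\usepackage[colorlinks,allcolors=blue!60!black]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{q}{Question}

\DeclareMathOperator{\loss}{loss}
\newcommand{\CCC}{\mathcal C}
\newcommand{\SSS}{\mathcal S}

\title{The $1.464$-Core in Max-Loss Non-Centroid Clustering\\ Can Be Empty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In max-loss non-centroid clustering, $n$ agents in a metric space are split into $k$ clusters, and each agent pays the distance to the farthest member of its own cluster. The $2$-core is never empty, and the best known lower bound on the achievable factor is $2^{1/5}\approx1.149$. We raise this lower bound to $1.464$ for every $k\ge4$ and to $1.421$ for $k=3$. For $k=2$ we show that the exact core is always nonempty, so three is the least number of clusters for which stability can fail. For the Euclidean plane and large $k$, we raise the lower bound from $1.138$ to $1.18$. All proofs can be checked by hand.
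\end{abstract}

\section{Introduction}\label{intro}

A clustering divides $n$ agents into $k$ groups. Proportional fairness asks that no $\frac nk$ agents, who together deserve one cluster, would all be better off by leaving and forming it. The notion was introduced by \citet{CFLM19} for \emph{centroid} clustering, where agents care about their distance to a chosen center. It has since been studied extensively in that model \citep{MS20,KP24,CDO26a,CDO26b}.

\citet{CMS24} carried the notion over to \emph{non-centroid} clustering, where agents care only about who else is in their cluster; \citet{CSY25} combine the two models. Under the \emph{max-loss objective}, an agent pays the largest distance to a member of its cluster. A clustering lies in the \emph{$\alpha$-core} if no $\frac nk$ or more agents can all improve by a factor greater than $\alpha$ by forming their own cluster. \citet{CMS24} proved that a greedy algorithm always finds a clustering in the $2$-core, and asked whether the $1$-core is always nonempty. \citet{BDKP25} showed that it is not: for each $k\ge3$, the $\alpha$-core can be empty for all $\alpha<2^{1/5}\approx1.149$. \citet{CDO26a} list $2^{1/5}$ and $2$ as the best known bounds, and we know of no later improvement.

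\begin{q}
For a given $k$, what is the smallest $\alpha$ such that every max-loss instance has a $k$-clustering in the $\alpha$-core?
\end{q}

Our main result shows that the answer exceeds $\sqrt2$ whenever $k\ge3$. Let $\beta=1.46428\ldots$ and $\gamma=1.42148\ldots$ be the positive solutions of
\[
\beta^6=4(1+\beta)\qquad\text{and}\qquad\gamma^7=2(1+\gamma)^2 .
\]

\begin{theorem}\label{thm:main}
Let $k\ge4$. For $n=14k$, and also for every sufficiently large $n$, there is a metric instance with $n$ agents whose $\alpha$-core under the max-loss objective is empty for all $\alpha<\beta$. For $k=3$, the same holds for all $\alpha<\gamma$, with $n=27$ or any sufficiently large $n$.
\end{theorem}

The proof builds on the construction of \citet{BDKP25}. From it we take the groups of co-located agents, the distant agent that spoils one cluster, the padding for larger $k$, and the cycle of five coalitions in which shared agents prefer each coalition to the previous one. Such a cycle can close only if some coalitions give unequal losses to their members. Their cycle has one such coalition, with loss ratio $2$, which leads to $\alpha^5=2$. Our cycle for $k\ge4$ has three, with ratios $2$, $2$ and $1+1/\beta$. To make this possible, we replace single coalitions by small families that share most of their members and differ in one exchangeable group. No cluster can satisfy two of the exchangeable groups, which forces the clustering to satisfy a shared member.

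The assumption $k\ge3$ cannot be dropped.

\begin{theorem}\label{thm:two}
For $k=2$, every instance with $n\ge2$ agents has a clustering in the core under the max-loss objective. This holds even if the distances violate the triangle inequality.
\end{theorem}

Here we round a fractional solution given by the lemma of \citet{Scarf67}. \citet{CDO26b} use this strategy for centroid clustering, where the rounding costs a factor of $2$. In our setting with two clusters, it costs nothing.

Finally, \citet{BDKP25} found by computer a planar instance with $k=3$ whose $\alpha$-core is empty for $\alpha<1.138$. With more clusters, our method gives a larger factor.

\begin{theorem}\label{thm:plane}
For every sufficiently large $k$, there is an instance in the Euclidean plane, with $n$ divisible by $k$, whose $\alpha$-core under the max-loss objective is empty for all $\alpha<1.18$.
\end{theorem}

The points and the proof are given in Appendix~\ref{app:plane}.

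\paragraph{Notation.}
An instance consists of a set $N$ of $n$ agents, a pseudometric $d$ on $N$, and a number $k$. As in earlier work, several agents may share a location. For a point $x$ in a finite set $S$, we write
\[
\loss_x(S)=\max_{y\in S}d(x,y).
\]
A $k$-clustering $\CCC$ partitions $N$ into $k$ nonempty clusters, and $\loss_i(\CCC)$ is the loss of agent $i$ in its own cluster. Splitting a cluster never increases a loss, so for $n\ge k$ it makes no difference whether empty clusters are allowed. For $\alpha\ge1$, the clustering $\CCC$ is in the $\alpha$-core if every $S\subseteq N$ with $|S|\ge\frac nk$ has a member $i$ with $\loss_i(\CCC)\le\alpha\cdot\loss_i(S)$. The core is the $1$-core.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We first reduce the theorem to a covering property of a small weighted space. A \emph{gadget} consists of a finite metric space $(L,d)$, positive integer weights $w(x)$ for $x\in L$, an integer quota $p$, a factor $\theta>1$, and a family $\SSS$ of subsets of $L$, called \emph{coalitions}. Each coalition has at least two points and total weight at least $p$.

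The \emph{limit} of a point $x$ in a coalition $S$ is $\theta\cdot\loss_x(S)$. A set $X\subseteq L$ \emph{serves $S$ at $x$} if $x\in X\cap S$ and $\loss_x(X)$ is strictly below this limit. It \emph{serves} $S$ if it does so at some point.

\begin{lemma}\label{lem:gadget}
Suppose that a gadget satisfies $w(L)<(m+1)p$ and that no $m$ subsets of $L$ together serve all its coalitions. Let $k>m$, and let $n$ be a positive multiple of $kp$ or at least $kp(k+|L|)$. Then there is an instance with $n$ agents in which no $k$-clustering is in the $\alpha$-core for any $\alpha<\theta$. If $L$ lies in the Euclidean plane, the instance can be chosen there too.
\end{lemma}

\begin{proof}
Let $q=\lceil n/k\rceil$ and $M=\theta\cdot\operatorname{diam}(L)$. Extend the space by distinct points $z_0,\dots,z_{k-m-1}$, each at distance at least $M$ from $L$. If $L$ is planar, choose them in the plane. Put $\lceil w(x)q/p\rceil$ agents at each $x\in L$, and $q$ agents at each $z_j$ with $j\ge1$.

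If $kp$ divides $n$, no rounding occurs, and we have placed at most $kq-q/p<n$ agents. If $n\ge kp(k+|L|)$, we have placed at most $kq-q/p+|L|\le kq-k<n$ agents. Put the remaining agents, of which there is at least one, at $z_0$.

Suppose that $\CCC$ is in the $\alpha$-core for some $\alpha<\theta$. For $j\ge1$, the $q$ agents at $z_j$ have loss $0$ on their own, so one of them has loss $0$ in $\CCC$. Hence some cluster contains only agents at $z_j$. A further cluster contains an agent at $z_0$. This leaves at most $m$ clusters that lie entirely in $L$.

Let $S\in\SSS$. At least $q$ agents are located in $S$, so one of them, say at $x$, has loss at most
\[
\alpha\cdot\loss_x(S)<\theta\cdot\loss_x(S)\le M
\]
in $\CCC$. Its cluster therefore lies in $L$, and the set of locations of that cluster serves $S$ at $x$. Thus $m$ subsets of $L$ serve all coalitions, a contradiction.
\end{proof}

\subsection*{Case 1: At least four clusters}

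We use $\theta=\beta$, $m=3$ and $p=14$. The gadget has eleven points, arranged in five groups:
\[
\begin{array}{c|ccccc}
\text{group}&A=\{a_1,a_2\}&B=\{b_1,b_2\}&U=\{u_1,u_2\}&V=\{v_1,v_2,v_3\}&G=\{g_1,g_2\}\\\hline
\text{weight per point}&3&4&5&3&11
\end{array}
\]
The total weight is $55<4\cdot14$.

The metric is the shortest-path metric of the graph with the edges in the left table; see also Figure~\ref{fig:gadget}. The right table lists the distances of all nonadjacent pairs. A letter without an index stands for every point of its group.
\[
\begin{array}{c|rl}
\text{edge}&\multicolumn{2}{c}{\text{length}}\\\hline
a_1a_2,\ ab&1&\\
b_1b_2&\beta^5/4&\approx1.683\\
bu&\beta^4/4&\approx1.149\\
uv&\beta^3/2&\approx1.570\\
vg&\beta^2&\approx2.144\\
g_1a_1,\ g_2a_2&\beta&\approx1.464
\end{array}
\qquad
\begin{array}{c|rl}
\text{pair}&\multicolumn{2}{c}{\text{distance}}\\\hline
au&1+\beta^4/4&\approx2.149\\
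u_1u_2&\beta^4/2&\approx2.299\\
bg,\ a_1g_2,\ a_2g_1&1+\beta&\approx2.464\\
bv&\beta^4/4+\beta^3/2&\approx2.719\\
v_iv_j\ (i\ne j)&\beta^3&\approx3.140\\
av&\beta+\beta^2&\approx3.608\\
ug&1+\beta+\beta^4/4&\approx3.614\\
g_1g_2&1+2\beta&\approx3.929
\end{array}
\]
Every edge is itself a shortest path. Indeed, a path with two or more edges has length at least $2$, and at least $1+\beta>\beta^2$ if it ends in $G$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[
 grp/.style={rectangle,draw,thick,rounded corners=1mm,minimum width=16mm,minimum height=8mm,fill=gray!10},
 len/.style={midway,fill=white,inner sep=2pt,font=\small}]
\node[grp] (A) at (-4.5,0) {$a_1,a_2$};
\node[grp] (B) at (-1.5,1.4) {$b_1,b_2$};
\node[grp] (U) at (3,1.4) {$u_1,u_2$};
\node[grp] (V) at (3,-1.4) {$v_1,v_2,v_3$};
\node[grp] (G) at (-1.5,-1.4) {$g_1,g_2$};
\draw[thick] (A) -- (B) node[len] {$1$};
\draw[thick] (B) -- (U) node[len] {$\beta^4/4$};
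\draw[thick] (U) -- (V) node[len] {$\beta^3/2$};
\draw[thick] (V) -- (G) node[len] {$\beta^2$};
\draw[thick,dashed] (G) -- (A) node[len] {$\beta$};
\end{tikzpicture}
\caption{The gadget for $k\ge4$. A solid line stands for all edges between two groups, and the dashed line for the two edges $g_1a_1$ and $g_2a_2$. The edges $a_1a_2$ and $b_1b_2$ are not drawn.}
\label{fig:gadget}
\end{figure}

There are five types of coalitions, with indices taking all possible values. Each coalition has weight exactly $14$. In the first row we use $\beta^6/4=1+\beta$.
\[
\begin{array}{l|ll}
\text{coalition}&\multicolumn{2}{c}{\text{limits}}\\\hline
S_1=A\cup B&\beta\text{ on }A&1+\beta\text{ on }B\\
S_2^i=\{b_i\}\cup U&\beta^5/4\text{ at }b_i&\beta^5/2\text{ on }U\\
S_3^i=\{u_i\}\cup V&\beta^4/2\text{ at }u_i&\beta^4\text{ on }V\\
S_4^{ij}=\{v_i,g_j\}&\beta^3\text{ at }v_i&\beta^3\text{ at }g_j\\
S_5^j=\{g_j,a_j\}&\beta^2\text{ at }g_j&\beta^2\text{ at }a_j
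\end{array}
\]
We will use the following fact twice. For $j\in\{1,2\}$,
\begin{equation}\label{eq:far}
\text{a set that serves $S_5^j$ contains no point of $U\cup V\cup\{g_{3-j}\}$.}
\end{equation}
It holds because each of these points is at distance at least $\beta^2$ from both $g_j$ and $a_j$. For the pair $au$, note that $1+\beta^4/4-\beta^2=(1-\beta^2/2)^2\ge0$.

Assume for a contradiction that three sets $X_1,X_2,X_3$ serve all coalitions.

\medskip\noindent\emph{Step 1: After renumbering, $g_j\in X_j$ and $\loss_{g_j}(X_j)<\beta^3$ for $j=1,2$.}
Fix $j$, and suppose that $g_j$ has loss below $\beta^3$ in none of the sets. Then $S_4^{ij}$ is served at $v_i$ for each $i\in\{1,2,3\}$. The points of $V$ are at pairwise distance $\beta^3$, so this takes three different sets. Hence every set meets $V$, and by \eqref{eq:far} none serves $S_5^j$, a contradiction. The sets obtained for $g_1$ and $g_2$ are different because $d(g_1,g_2)>\beta^3$.

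Since $d(u,g)>\beta^3$, it follows that neither $X_1$ nor $X_2$ meets $U$.

\medskip\noindent\emph{Step 2: $X_3$ meets $U$.}
Otherwise no set meets $U$, so $S_2^1$ is served at $b_1$ and $S_2^2$ is served at $b_2$. The sets $X_1$ and $X_2$ can do neither, since $d(b,g)>\beta^5/4$. The set $X_3$ cannot do both, since $d(b_1,b_2)=\beta^5/4$.

\medskip\noindent\emph{Step 3: $X_3$ does not meet $V$.}
We have $d(a,g)\ge\beta$ and $d(b,g)=1+\beta$, so neither $X_1$ nor $X_2$ serves $S_1$. Thus $X_3$ serves $S_1$. Every point of $V$ is at distance more than $1+\beta$ from every point of $S_1$, so it is not in $X_3$.

\medskip\noindent\emph{Step 4: $X_1$ or $X_2$ meets $V$.}
Otherwise no set meets $V$, so $S_3^1$ is served at $u_1$ and $S_3^2$ is served at $u_2$. Only $X_3$ meets $U$, and it cannot do both, since $d(u_1,u_2)=\beta^4/2$.

\medskip
Now choose $j\in\{1,2\}$ such that $X_j$ meets $V$. The set $X_{3-j}$ contains $g_{3-j}$, and $X_3$ meets $U$. By \eqref{eq:far}, no set serves $S_5^j$, a contradiction. Lemma~\ref{lem:gadget} now gives the theorem for $k\ge4$.

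\subsection*{Case 2: Three clusters}

We use $\theta=\gamma$, $m=2$ and $p=9$. The gadget has eight points:
\[
\begin{array}{c|ccccc}
\text{group}&A=\{a_1,a_2\}&B=\{b_1,b_2\}&\{g\}&U=\{u_1,u_2\}&\{h\}\\\hline
\text{weight per point}&1&4&5&2&7
\end{array}
\]
The total weight is $26<3\cdot9$. Let $\lambda=(1+\gamma)/\gamma^2$. The equation defining $\gamma$ gives
\[
\frac{2\lambda}{\gamma}+\frac{2\lambda}{\gamma^2}=2\lambda^2=\gamma^3 .
\]
Again we take the shortest-path metric of the edges on the left. Each edge is a shortest path, and the remaining distances are on the right.
\[
\begin{array}{c|rl}
\text{edge}&\multicolumn{2}{c}{\text{length}}\\\hline
a_1a_2&\gamma\lambda&\approx1.703\\
ab&\lambda&\approx1.198\\
bg&2\lambda/\gamma&\approx1.686\\
gu&2\lambda/\gamma^2&\approx1.186\\
u_1u_2&\gamma^2&\approx2.021\\
uh&\gamma&\approx1.421\\
ha&1&
\end{array}
\qquad
\begin{array}{c|rl}
\text{pair}&\multicolumn{2}{c}{\text{distance}}\\\hline
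bh&1+\lambda&\approx2.198\\
b_1b_2&2\lambda&\approx2.397\\
au&1+\gamma&\approx2.421\\
gh&\gamma+2\lambda/\gamma^2&\approx2.608\\
bu&\gamma^3&\approx2.872\\
ag&\lambda+2\lambda/\gamma&\approx2.884
\end{array}
\]
The coalitions, each of weight $9$, are as follows.
\[
\begin{array}{l|ll}
\text{coalition}&\multicolumn{2}{c}{\text{limits}}\\\hline
S_1^i=\{a_i\}\cup B&\gamma\lambda\text{ at }a_i&2\gamma\lambda\text{ on }B\\
S_2^i=\{b_i,g\}&2\lambda\text{ at }b_i&2\lambda\text{ at }g\\
S_3=\{g\}\cup U&2\lambda/\gamma\text{ at }g&\gamma^3\text{ on }U\\
S_4^i=\{u_i,h\}&\gamma^2\text{ at }u_i&\gamma^2\text{ at }h\\
S_5=\{h\}\cup A&\gamma\text{ at }h&1+\gamma\text{ on }A
\end{array}
\]

Assume that two sets serve all coalitions. Let $X$ be one that serves $S_3$, and let $Y$ be one that serves $S_5$. Comparing limits with distances shows that $X$ avoids $B$ and that $Y$ avoids $\{g\}\cup U$. In particular $X\ne Y$, so these are the two sets.
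\begin{itemize}
\item Since $d(b_1,b_2)=2\lambda$, the set $Y$ cannot serve both $S_2^1$ at $b_1$ and $S_2^2$ at $b_2$. So one of these coalitions is served at $g$, necessarily by $X$. Then $\loss_g(X)<2\lambda$, and $X$ avoids $\{h\}\cup A$.
\item Since $d(u_1,u_2)=\gamma^2$, the set $X$ cannot serve both $S_4^1$ at $u_1$ and $S_4^2$ at $u_2$. So one of these coalitions is served at $h$, necessarily by $Y$. Then $\loss_h(Y)<\gamma^2$, and $Y$ avoids $B$.
\item Now neither set meets $B$, and $X$ avoids $A$. So $Y$ serves both $S_1^1$ at $a_1$ and $S_1^2$ at $a_2$. This contradicts $d(a_1,a_2)=\gamma\lambda$.
\end{itemize}
Lemma~\ref{lem:gadget} with $k=3$ completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem~\ref{thm:two}}\label{sec:two}

We use the existence of fractional stable matchings in hypergraphs, which follows from Scarf's lemma.

\begin{lemma}[\citealp{AF03}]\label{lem:scarf}
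Let $\mathcal E$ be a family of nonempty subsets of a finite set $N$. For each $i\in N$, let $\succeq_i$ be a linear order on the members of $\mathcal E$ that contain $i$. Then there are weights $y_S\ge0$ for $S\in\mathcal E$ such that
\begin{enumerate}
\item[(i)] $\sum_{S\ni i}y_S\le1$ for every $i\in N$, and
\item[(ii)] every $T\in\mathcal E$ contains some $i$ with $\sum_{S\ni i,\ S\succeq_iT}y_S=1$.
\end{enumerate}
\end{lemma}

Apply the lemma to the family $\mathcal E$ of all sets of at least $\frac n2$ agents. Each agent ranks sets with smaller loss higher and breaks ties arbitrarily. Call a set $S$ \emph{active} if $y_S>0$, and let $Z$ be the set of agents for which (i) holds with equality. For $i\in Z$, let $r_i$ be the largest loss of $i$ in an active set containing $i$.

Take any $T\in\mathcal E$ and the agent $i\in T$ given by (ii). By (i), we have $i\in Z$, and every active set containing $i$ is ranked at least as high as $T$. Hence $r_i\le\loss_i(T)$. It therefore suffices to find a partition $\CCC$ into at most two clusters with
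\begin{equation}\label{eq:goal}
\loss_i(\CCC)\le r_i\qquad\text{for all }i\in Z.
\end{equation}

Summing (i) over all agents gives
\begin{equation}\label{eq:total}
\frac n2\sum_{S\in\mathcal E}y_S\le\sum_{i\in N}\sum_{S\ni i}y_S\le n,
\end{equation}
so the total weight is at most $2$. Call two agents \emph{linked} if some active set contains both. If $i\in Z$ is linked to $j$, then $d(i,j)\le r_i$.

\paragraph{Case 1: Any two agents of $Z$ are linked.}
Then $(Z,N\setminus Z)$ satisfies \eqref{eq:goal}.

\paragraph{Case 2: Some two agents of $Z$ are not linked.}
Let $i,j$ be any such pair. The active sets containing $i$ and those containing $j$ form disjoint families of weight $1$ each. So the total weight is exactly $2$, and every active set contains exactly one of $i$ and $j$. Equality then holds throughout \eqref{eq:total}, which gives $Z=N$.

Now fix an active set $S$. We have just seen that it separates every unlinked pair. Thus any two agents in the same part of $(S,N\setminus S)$ are linked, and \eqref{eq:goal} holds.

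\medskip
In both cases, if one part is empty, we split the other arbitrarily. The triangle inequality was never used.\qed

\section{Outlook}\label{outlook}

The best possible core guarantee is exactly $1$ for $k=2$. It lies between $\gamma$ and $2$ for $k=3$, and between $\beta$ and $2$ for $k\ge4$. We have not closed these gaps, and it remains open whether some factor below $2$ can always be achieved. It would also be interesting to know whether the optimal factor keeps growing with $k$, and how much smaller it is in Euclidean spaces, if at all. Lastly, our proof of Theorem~\ref{thm:two} applies Scarf's lemma to exponentially many sets. Can a core clustering with two clusters be found in polynomial time?

\appendix

\section{Points and Proof for Theorem~\ref{thm:plane}}\label{app:plane}

We give a planar gadget with $\theta=1.18$ and $m=t$, where $t$ is a large constant.

\paragraph{Points.}
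We start on a flat strip whose first coordinate is taken modulo $\Lambda=2.38t+1$. The points are
\[
\begin{aligned}
P_j&=\{(2.38j,\,1),\ (2.38j,\,-1)\}&&(0\le j\le t-1),\\
g_j&=(2.38j-1.02,\,0)&&(1\le j\le t),\\
a&=(2.38t+0.4,\,0).
\end{aligned}
\]
The only distances below $2.38$ between distinct points are the following, rounded to four decimals.
\[
\begin{array}{c|c|c|c|c|c|c}
\text{within }P_j&P_{j-1},g_j&g_j,P_j&g_t,a&a,P_0&a,g_1&g_t,P_0\\\hline
2&1.6881&1.4284&1.42&1.1662&1.96&2.2540
\end{array}
\]
We bend the strip into an annulus. With $R=\Lambda/(2\pi)$, map $(x,y)$ to $(R+y)(\cos\frac xR,\sin\frac xR)$. If two points have second coordinates $y,y'\in[-1,1]$ and first coordinates at cyclic distance $\Delta\in[0,\pi R]$, their images have squared distance
\[
(y-y')^2+4(R+y)(R+y')\sin^2\frac{\Delta}{2R}.
\]
This is increasing in $\Delta$. As $t\to\infty$, it tends to $(y-y')^2+\Delta^2$, uniformly for $\Delta\le3$. We fix $t$ so large that each distance in the table changes by less than $10^{-4}$ and all other distances exceed $2.37$.

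\paragraph{Weights and coalitions.}
Let $p=2^t+1$. Each point of $P_j$ has weight $2^{t-1-j}$, the point $g_j$ has weight $p-2^{t-j}$, and $a$ has weight $1$. The total weight is $(t+1)p-1$. The coalitions, each of weight $p$, are as follows.
\[
\begin{array}{l|l}
\text{coalition}&\text{upper bounds on the limits}\\\hline
T_j=\{g_j\}\cup P_j\quad(1\le j<t)&1.686\text{ at }g_j,\quad2.37\text{ on }P_j\\
T_t=\{g_t,a\}&1.686\text{ at both points}\\
\{x,g_j\}\quad(x\in P_{j-1},\ 1\le j\le t)&1.995\text{ at both points}\\
W=\{a\}\cup P_0&1.38\text{ at }a,\quad2.37\text{ on }P_0
\end{array}
\]

\paragraph{No $t$ sets serve all coalitions.}
Assume that some $t$ sets do, and let $X_j$ be one of them that serves $T_j$. The two tables give
\[
X_j\subseteq T_j\cup\{g_{j+1}\}\quad(j<t),\qquad X_t\subseteq T_t\cup P_0 .
\]
For $j<\ell$, the set $X_j$ meets $T_j$ and the set $X_\ell$ does not. So $X_1,\dots,X_t$ are distinct, and there are no further sets.

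Each pair $P_{j-1}$ meets at most one of these sets. Its two points are more than $1.995$ apart, so they cannot both have loss below $1.995$ in that set. Hence one of the two coalitions $\{x,g_j\}$ is served at $g_j$, and $g_j$ has loss below $1.995$ in some set. For $g_1$ this set can only be $X_1$. For $j\ge2$ it is $X_{j-1}$ or $X_j$. Since $d(g_{j-1},g_j)>2.37$, induction on $j$ shows that it is $X_j$.

In particular, $g_t\in X_t$ and $\loss_{g_t}(X_t)<1.995$, so $X_t$ avoids $P_0$. Nor can $X_t$ serve $W$ at $a$, because $d(a,g_t)>1.38$. No other set meets $W$, so $W$ is not served, a contradiction.

Lemma~\ref{lem:gadget} with $n=kp$ now proves Theorem~\ref{thm:plane} for every $k>t$.\qed

\end{document}
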